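# A Dimension-Factor Speedup for the Randomized Coordinate Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth problems, randomized coordinate descent outperforms gradient descent because its rate depends on the trace of the Hessian rather than on the largest eigenvalue. No counterpart was known for subgradient methods. Counted in epochs, the existing bounds for the randomized coordinate subgradient method (RCS) are those of the ordinary subgradient method.

We prove such a counterpart. Consider nonsmooth losses of $n$ linear forms in $d$ variables, where the data matrix has independent bounded entries with arbitrary means and variances bounded below. With high probability, and for all losses simultaneously, unmodified RCS converges as if the largest singular value of the matrix were replaced by the root-mean-square singular value, up to logarithms. The gain is a factor of up to $\min\{n,d\}$, in both the convex and the weakly convex case.

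For Gaussian search directions, we obtain a result that needs neither random data nor separability. The Lipschitz constant of a convex function $g$ is replaced by the least supremum norm of a vector field whose divergence dominates the Laplacian of $g$.

Finally, we exhibit problems that RCS solves in polylogarithmically many epochs. On one of them the constant-step subgradient method needs $\widetilde\Omega(d)$ iterations. On another, every first-order method with bounded queries needs $\widetilde\Omega(d^{1/3})$.

## 1 Introduction

Coordinate methods trade one expensive iteration for many cheap ones. For smooth objectives this trade is known to pay. An epoch of $d$ coordinate steps may use a step size set by the diagonal of the Hessian, which can be $d$ times smaller than its norm [2, 3]. This paper asks whether the trade also pays when the objective has kinks and the method sees only subgradients.

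### 1.1 Motivations, problem setup, and examples

Zhao, Chen, Zhu and Li [1] introduced RCS for composite problems and analyzed it in the convex and weakly convex cases. In their experiments, RCS with scalar blocks is often well ahead of the subgradient method (SubGrad) after the same number of epochs.

Their theorems do not show this advantage. For a Lipschitz convex objective with a minimizer at distance $R$, both methods are guaranteed accuracy $\varepsilon$ after $\mathcal O(\mathrm{Lip}(f)^2R^2/\varepsilon^2)$ epochs. The reason is that the analysis treats a coordinate step as an unbiased estimate of a subgradient step, and then bounds the subgradient by its worst case. We show that RCS largely avoids the points where subgradients are long.

We study the problem

$$\min_{x\in\mathbb R^d}\ f(x)=g(x)+q(x),\tag{1}$$

where $f$ is bounded below, $g$ is convex and Lipschitz, and $q$ is continuously differentiable with

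$$|q(x+h)-q(x)-\langle\nabla q(x),h\rangle|\le\tfrac12h^\top Hh,\qquad H\succeq0,\quad \max_jH_{jj}\le L.$$

Thus $L$ is a coordinate-wise smoothness constant. The function $f$ need not be convex or Lipschitz. The main special case is

$$g(x)=\frac1n\sum_{i=1}^nc_i(a_i^\top x)+\sum_{j=1}^d\phi_j(x_j).\tag{2}$$

Here $a_i^\top$ are the rows of $A\in\mathbb R^{n\times d}$, each $c_i$ is convex and $G$-Lipschitz, and each $\phi_j$ is convex and $p$-Lipschitz. The three applications of [1] have this form.

**Application 1: Robust M-estimators.** Each of the $\ell_1$, MCP and SCAD losses and penalties is a multiple of $|t|$ plus a function with Lipschitz derivative. The first part goes into $g$ and the second into $q$.

**Application 2: SVM.** The $c_i$ are hinge losses and $q$ is a multiple of $\|x\|^2$.

**Application 3: Robust phase retrieval.** We have $|t^2-b^2|=2|b|(|t-b|+|t+b|)+q_b(t)$, where $q_b'$ is $2$-Lipschitz. Hence $G=4\|b\|_\infty$ and $H=\frac2nA^\top A$.

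The loss term in (2) has Lipschitz constant up to $G\|A\|/\sqrt n$. A single strong direction in the data, such as a nonzero mean or a common factor, makes this constant large.

### 1.2 Main contributions

**(a)** We prove that RCS satisfies a descent inequality over each epoch, although a single step need not descend (Theorem 3.1(a) and Lemma 3.1). Let $A$ have independent entries that are bounded by $M$ and have variance at least $\sigma^2$. Then the subgradients along the trajectory have long-run root-mean-square length $\mathcal O(\Gamma)$, where

$$\Gamma=C\,G\,\frac{M^2}{\sigma}\sqrt{\frac{d}{\min\{n,d\}}}\,\log^2d+2p\sqrt d.\tag{3}$$

For bounded $M/\sigma$, this replaces $\|A\|$ by $\|A\|_F/\sqrt{\min\{n,d\}}$, up to logarithms.

**(b)** For Gaussian directions we prove the same inequality for *every* $g$, with $\Gamma=C\Lambda(g)$ and no logarithms (Theorem 3.1(b)). The flux constant $\Lambda(g)$ of Definition 2.1 never exceeds $\mathrm{Lip}(g)$ and can be smaller by a factor of order $\sqrt d$. For kinks, it plays the role that the trace of the Hessian plays for curvature.

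**(c)** In both settings, the number of epochs is $\mathcal O(\Gamma^2R^2/\varepsilon^2)$ for convex $f$ (Theorem 5.1). It is $\mathcal O(\rho F\Gamma^2/\varepsilon^4)$ for $\rho$-weakly convex $f$ with initial gap $F$ (Theorem 6.1). These bounds omit lower-order terms. No Lipschitz constant of $f$ and no error bound condition appears.

**(d)** We show that the speedup is more than a comparison of upper bounds. RCS beats constant-step SubGrad by a factor $\Omega(d/\log^5d)$ on $\ell_1$-regression with a random $0/1$ matrix (Theorem 7.1). On a hinge-loss problem, it beats every randomized first-order method with bounded queries by a factor $\widetilde\Omega(d^{1/3})$ (Theorem 7.2).

### 1.3 Related works

*Coordinate and directional subgradient methods.* The closest works are [1], Nesterov's method for sparse problems [4], and the block method of Dang and Lan [5]. For random directions, the rate $\mathcal O(d\,\mathrm{Lip}(f)^2R^2/\varepsilon^2)$ appears in [6, 7]. All of these bounds use a worst-case size of the subgradients. Diakonikolas and Guzmán [8] replace the Lipschitz constant by the local variation of subgradients. In the example of Theorem 7.1, that variation has the same order as the Lipschitz constant. To our knowledge, no earlier result proves a dimension-factor reduction in the number of epochs for RCS on nonsmooth problems.

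*Smooth and smoothed problems.* Trace-type rates are known for smooth objectives, both for coordinates [2, 3] and for random directions [9, 10]. When proximal maps of the losses are available, one can smooth the problem or use a primal-dual method [11, 12]. Such methods also exploit column norms and can have a better dependence on $\varepsilon$. They use a stronger oracle, and we claim no improvement over them. Our results concern methods that receive one scalar derivative of the original objective per step.

*Techniques.* The data model is in the spirit of smoothed analysis [13]. We count returns of a random walk with the moment argument of Khas'minskii [14]. For Gaussian directions we use the forward-backward martingale decomposition [15, 16] and a process from Williams' path decomposition [17]. Integrals of derivatives of bounded functions along Brownian paths are estimated in [18], and potentials in divergence form are studied in [19]. The Moreau envelope argument is due to Davis and Drusvyatskiy [20].

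### 1.4 Notation

The letter $C$ denotes absolute constants, which may change between occurrences and are not optimized. We write $f^*=\inf f$, $\mathbf 1$ for the all-ones vector, and $\Delta$ for the Laplacian. An *epoch* is $d$ iterations of RCS or one iteration of SubGrad. A tilde hides logarithmic factors. Expectations of iterates are taken over the search directions, with the data fixed.

## 2 Preliminaries and Two Substitutes for the Lipschitz Bound

### 2.1 Weak convexity and the Moreau envelope

In (1) we have $\partial f=\partial g+\nabla q$. Suppose that $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$. Put $\lambda=1/(2\rho)$ and

$$f_\lambda(x)=\min_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\}.$$

The minimizer $\hat x$ is unique, $f^*\le f_\lambda\le f$, and $\nabla f_\lambda(x)=(x-\hat x)/\lambda\in\partial f(\hat x)$; see [20]. Since $\partial f+\rho I$ is monotone,

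$$\langle r,x-\hat x\rangle\ge\Big(\frac1\lambda-\rho\Big)\|x-\hat x\|^2=\frac\lambda2\|\nabla f_\lambda(x)\|^2\qquad\text{for all }r\in\partial f(x).\tag{4}$$

### 2.2 Three facts from probability

Below, $B$ is a standard Brownian motion in $\mathbb R^d$.

**Fact 2.1 (anti-concentration, [21, Theorem 3.1]).** Let $X_j$ be independent real random variables, let $X_j'$ be independent copies, and let $w>0$. Every interval $I$ of length $w$ satisfies

$$\mathbb P\Big(\sum_jX_j\in I\Big)\le C\Big(\sum_j\mathbb E\min\{1,(X_j-X_j')^2/w^2\}\Big)^{-1/2}.$$

**Fact 2.2 (cost of a drift).** Let $X_t=B_t+\int_0^tb_s\,ds$, where $b$ is progressively measurable in a filtration for which $B$ is a Brownian motion. For every nonnegative measurable path functional $Z$,

$$\mathbb EZ(X)\le\log\mathbb Ee^{Z(B)}+\frac12\mathbb E\int_0^\infty\|b_s\|^2ds.$$

This is the relative entropy bound [22, Proposition 1] combined with the Gibbs variational inequality.

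**Fact 2.3 (forward-backward decomposition, [15, 16]).** Let $V:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded derivatives. For each $t>0$,

$$\int_0^t\operatorname{div}V(B_s)\,ds=\int_0^t\frac{\langle V(B_s),B_s\rangle}{s}\,ds-\int_0^t\langle V(B_s),dB_s\rangle-\int_0^t\langle V(B_{t-s}),d\widehat B_s\rangle,$$

where $\widehat B$ is a Brownian motion in the filtration of $(B_{t-s})_{s\le t}$.

Indeed, the left side is the quadratic covariation of $V(B)$ and $B$, which is the backward Itô integral minus the forward one. The reversed path has drift $-B_{t-s}/(t-s)$.

### 2.3 Noisy data and the flux constant

Our result for coordinate directions uses the following model.

**Assumption 2.1.** The function $g$ has the form (2) and $d\ge16$. The entries of $A$ are independent, with $|a_{ij}|\le M$ and $\operatorname{Var}(a_{ij})\ge\sigma^2>0$.

The means are arbitrary, so any fixed matrix plus bounded independent noise is covered. Latent factor models are covered by conditioning on the factors. Gaussian noise is covered by truncation, at a logarithmic cost in $M$. The losses, labels and outliers may depend on $A$ in any way.

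Our result for Gaussian directions uses a deterministic quantity.

**Definition 2.1 (flux constant).** For a Lipschitz convex function $g$, let

$$\Lambda(g)=\inf\Big\{\operatorname*{ess\,sup}_x\|V(x)\|\ :\ V\in L^\infty(\mathbb R^d;\mathbb R^d),\ \ \Delta g\le\operatorname{div}V\text{ as distributions}\Big\}.$$

The choice $V=\nabla g$ gives $\Lambda(g)\le\mathrm{Lip}(g)$, and $\Lambda$ is clearly subadditive. For smooth $g$, the divergence theorem shows that $\Lambda(g)$ bounds the *average* outward slope of $g$ on the boundary of any region. The Lipschitz constant bounds the largest slope.

**Proposition 2.1 (flux constant of a linear model).** Let $g$ have the form (2), where $A$ is any matrix without zero rows. Put $w_i=(AA^\top)_{ii}\big/\big((AA^\top)^{1/2}\big)_{ii}$. Then

$$\Lambda(g)\le\frac G{\sqrt n}\Big(\frac1n\sum_iw_i^2\Big)^{1/2}+p\sqrt d.$$

Each $w_i$ is a weighted average of the singular values, so $w_i\le\|A\|$. If the $w_i$ are all equal, their common value is $\|A\|_F^2/\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm.

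*Proof.* The penalty is $p\sqrt d$-Lipschitz, so it suffices to treat the loss. Let $A=U\Sigma W^\top$ be a thin singular value decomposition, and let $b_i^\top$ be the rows of $UW^\top$. Then $\langle a_i,b_i\rangle=((AA^\top)^{1/2})_{ii}$. The field $V(x)=\frac1n\sum_iw_ic_i'(a_i^\top x)b_i$ satisfies

$$\operatorname{div}V=\frac1n\sum_iw_i\langle a_i,b_i\rangle c_i''(a_i^\top x)=\frac1n\sum_i\|a_i\|^2c_i''(a_i^\top x),$$

which is the Laplacian of the loss. Since $\|UW^\top\|=1$, we have $\|V\|\le\frac Gn(\sum_iw_i^2)^{1/2}$. ∎

Separability is not needed for $\Lambda$ to be small. Let $d\ge2$ and

$$g(x)=\|Dx\|,\qquad D=\operatorname{diag}(\sqrt d,1,\dots,1).\tag{5}$$

Then $\Delta g\le(2d-1)/\|Dx\|$ and $\operatorname{div}(Dx/\|Dx\|)\ge(d-1)/\|Dx\|$. Hence $\Lambda(g)\le3$, whereas $\mathrm{Lip}(g)=\sqrt d$.

## 3 Randomized Coordinate Subgradient Method

> **Algorithm 1.** Given $x^0$ and deterministic step sizes $\alpha_k>0$, for $k=0,1,\dots$:
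>
> 1. Fix any $v^k\in\partial g(x^k)$ as a measurable function of the past, and let $r^k=v^k+\nabla q(x^k)$.
> 2. Draw $u^k$ independently of the past.
>    - *Option I:* $u^k$ is uniform on the standard basis $\{e_1,\dots,e_d\}$.
>    - *Option II:* $u^k\sim\mathcal N(0,I/d)$.
> 3. Set $x^{k+1}=x^k-\alpha_k\langle r^k,u^k\rangle u^k$.

Only the scalar $\langle r^k,u^k\rangle$ is computed. Option I is exactly RCS of [1] with $N=d$ blocks. In Applications 1–3 it costs $\mathcal O(n)$ operations per iteration, so an epoch costs as much as one iteration of SubGrad. Option II is the directional-derivative method of [6]. For that option our bounds count oracle calls, since a dense direction is more expensive to apply.

Define the linearization error of a step by

$$E_k=g(x^{k+1})-g(x^k)-\langle v^k,x^{k+1}-x^k\rangle\ge0.$$

The following theorem is the main result of the paper.

**Theorem 3.1 (crossing inequality).** The inequality

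$$\sum_{t=k}^{l-1}\mathbb E\,E_t\le\Gamma\Big(\frac1d\sum_{t=k}^{l-1}\alpha_t^2\,\mathbb E\|r^t\|^2\Big)^{1/2}\qquad\text{for all }0\le k\le l\le k+d\tag{6}$$

holds in each of the following cases.

**(a)** Option I is used, Assumption 2.1 holds, and $\Gamma$ is given by (3). More precisely, with probability at least $1-d^{-n}$ the matrix $A$ is such that (6) holds for all $c_i$, $\phi_j$, $q$, initial points, step sizes and subgradient selections.

**(b)** Option II is used, $g$ is any Lipschitz convex function, and $\Gamma=C\Lambda(g)$.

To interpret part (a), note that a coordinate step of length $\delta$ has error at most $2(GM+p)\delta$. This gives (6) with $\Gamma=2(GM+p)\sqrt d$ for every matrix with entries bounded by $M$. For piecewise linear losses, that bound is attained only if many residuals cross a kink at most steps. With noisy data, each residual moves like a random walk and returns to a given level only about $\sqrt K$ times in $K$ steps. The difficulty is that the steps depend on $A$ and that coordinates are revisited. The proof is in Section 4.

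### 3.1 A descent recursion for one epoch

Both options satisfy

$$\mathbb E\,uu^\top=\frac Id,\qquad\mathbb E\langle r,u\rangle^2\|u\|^2\le\frac3d\|r\|^2,\qquad\mathbb E\langle r,u\rangle^2u^\top Hu\le\frac{3L}d\|r\|^2.\tag{7}$$

For Option II this follows from the identity $\mathbb E\langle r,u\rangle^2u^\top Hu=d^{-2}(\|r\|^2\operatorname{tr}H+2r^\top Hr)$. All moments of the iterates are finite, because subgradients of $f$ grow at most linearly.

**Lemma 3.1 (epoch descent).** Suppose that (6) holds, $k\le l\le k+d$, and $\alpha_t=\alpha\le1/(6L)$ for $k\le t<l$. Then

$$\mathbb Ef(x^l)\le\mathbb Ef(x^k)-\frac\alpha{2d}\sum_{t=k}^{l-1}\mathbb E\|r^t\|^2+\alpha\Gamma^2.$$

*Proof.* Put $P=\frac1d\sum_{t=k}^{l-1}\mathbb E\|r^t\|^2$. The assumption on $q$ and (7) give

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\alpha d\Big(1-\frac{3\alpha L}2\Big)\mathbb E\|r^t\|^2+\mathbb E\,E_t.$$

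Summing and using (6) yields $\mathbb Ef(x^l)\le\mathbb Ef(x^k)-\frac34\alpha P+\alpha\Gamma\sqrt P$. Finally, $\Gamma\sqrt P\le P/4+\Gamma^2$. ∎

Summing the lemma over $S$ epochs with a constant step size gives

$$\frac1{Sd}\sum_{t<Sd}\mathbb E\|r^t\|^2\le\frac{2(f(x^0)-f^*)}{\alpha S}+2\Gamma^2.\tag{8}$$

Inequality (8) also shows that neither source of randomness in Theorem 3.1 can simply be dropped.

- If $A$ is the all-ones matrix, so that $\sigma=0$, take $f(x)=|\mathbf 1^\top x|$ with subgradients $\pm\mathbf 1$.
- If Option I is applied to (5) from a point on the first axis, with subgradients $\pm\sqrt d\,e_1$, it stays on that axis.

In both cases $\|r^t\|^2=d$ for all $t$, so (6) forces $\Gamma^2\ge d/2$.

## 4 Analytical Results

This section proves the two parts of Theorem 3.1.

### 4.1 Returns of coordinate walks

Put $K=\min\{n,\lfloor d/16\rfloor\}$. A *walk* is a sequence in $\mathbb R^d$ that starts at $0$, takes at most $K$ steps, and changes at most one coordinate per step.

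A sequence $z=(z_1,\dots,z_m)$ in $\mathbb R^d$ is *spread* if, whenever $t-s\ge12\log d$, at least $(t-s)/4$ coordinates $j$ satisfy

$$|z_{t,j}-z_{s,j}|\ge\tfrac12\qquad\text{and}\qquad z_{t,j}=z_{t+1,j}=\dots=z_{m,j}.\tag{9}$$

Let $\mathcal Z$ be the set of spread subsequences of walks contained in $[-2K^2,2K^2]^d$, with the starting point omitted. For $a\in\mathbb R^d$ define

$$N(a,z)=\max_t\#\{s\le t:\ |a^\top(z_s-z_t)|\le4M\}.$$

**Lemma 4.1 (few returns).** Under Assumption 2.1, with probability at least $1-d^{-n}$, every $z\in\mathcal Z$ of length $m$ satisfies

$$\frac1n\sum_{i=1}^nN(a_i,z)\le C\log d\,\Big(\log d+\frac M\sigma\sqrt m\Big).$$

*Proof.* We first reduce to finitely many sequences. Round every coordinate of every point to the nearest multiple of $1/(8K)$. The equalities in (9) are preserved, and the inequality still holds with $\frac14$ in place of $\frac12$. Only $K$ coordinates can be nonzero, so each $a_i^\top(z_s-z_t)$ changes by at most $M/8$.

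It therefore suffices to bound the count $N'$, defined with $5M$ in place of $4M$, for rounded sequences. Their number is at most $(2d(32K^3+1))^K\le d^{4n}$.

Fix a rounded sequence $z$ and a row $a$. Let $\mathcal G_t$ be generated by the entries $a_j$ for which $z_{t,j},\dots,z_{m,j}$ are not all equal. Then $a^\top(z_{t'}-z_{t''})$ is $\mathcal G_t$-measurable for all $t',t''\ge t$.

If $t-s\ge12\log d$, then $a^\top(z_s-z_t)$ contains at least $(t-s)/4$ entries that are independent of $\mathcal G_t$ and have coefficients of magnitude at least $\frac14$. In Fact 2.1 with $w=20M$, each of them contributes at least $2\sigma^2/(6400M^2)$. Hence

$$\mathbb P\big(|a^\top(z_s-z_t)|\le10M\mid\mathcal G_t\big)\le\frac{CM}{\sigma\sqrt{t-s}}.$$

The sum of these conditional probabilities over all $s\le t$ is at most $\Xi:=C(\log d+\frac M\sigma\sqrt m)$.

Let $N_t=\#\{s\le t:|a^\top(z_s-z_t)|\le5M\}$ and put $s_0=t$. For every integer $\nu\ge1$,

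$$N_t^\nu\le\nu!\sum_{s_\nu\le\dots\le s_1\le t}\ \prod_{i=1}^\nu\mathbb 1\{|a^\top(z_{s_i}-z_{s_{i-1}})|\le10M\}.$$

Condition on $\mathcal G_{s_{\nu-1}}$, sum over $s_\nu$, and repeat. This gives $\mathbb EN_t^\nu\le\nu!\,\Xi^\nu$. Thus $\mathbb Ee^{N_t/(2\Xi)}\le2$, and so $\mathbb Ee^{N'(a,z)/(2\Xi)}\le2K\le d$.

The rows are independent, so Markov's inequality yields

$$\mathbb P\Big(\sum_iN'(a_i,z)\ge12\,\Xi\,n\log d\Big)\le d^{\,n-6n}.$$

A union bound over the rounded sequences finishes the proof. ∎

A walk that keeps undoing its own steps is not spread. The next lemma shows that independent sampling prevents this, whatever the objective.

Consider a *window* of at most $K$ consecutive iterations of Option I, numbered $t=1,2,\dots$. Let $y_t$ be the displacement after $t$ steps, $j_t$ the sampled coordinate, and $\delta_t=\|y_t-y_{t-1}\|$. For $\theta\in2^{\mathbb Z}$, let $z^\theta$ be the sequence of points $y_t/\theta$ over the times with $\theta<\delta_t\le2\theta$. We call these the steps of *level* $\theta$.

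**Lemma 4.2 (RCS walks are spread).** With probability at least $1-d^{-2}$, all the sequences $z^\theta$ are spread.

*Proof.* Fix a time $t_0$. If $\delta_{t_0}>0$, its level $\theta$ is known at time $t_0$. Say that a step $t>t_0$ *leaves a mark* on coordinate $j_t$ if $|y_{t,j_t}-y_{t_0,j_t}|\ge\theta/2$. A mark is *erased* when its coordinate is next sampled within the window.

Fix $m$. At each step, the conditional probability of erasing one of the first $m$ marks is at most $m/d$. The number of these marks that are erased is therefore dominated by a $\mathrm{Binomial}(K,m/d)$ variable. It reaches $m/2$ with probability at most $(2eK/d)^{m/2}\le e^{-m/2}$.

Summing over $t_0$ and over $m\ge6\log d$ gives a total probability of at most $3Kd^{-3}\le d^{-2}$. Assume that none of these events occurs.

Let $t_0<t_1$ be steps of level $\theta$, and suppose that $(t_0,t_1]$ contains $h\ge12\log d$ steps of that level. Each of these steps is longer than $\theta$, so it either leaves a mark or erases one. Hence the number $m$ of marks left during $(t_0,t_1]$ is at least $h/2$.

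More than $m/2\ge h/4$ of these marks are never erased. They lie on distinct coordinates, each of which is displaced by at least $\theta/2$ between $t_0$ and $t_1$ and does not move afterwards. This is (9). ∎

*Proof of Theorem 3.1(a).* Fix a matrix for which the conclusion of Lemma 4.1 holds. By the sum and chain rules, $E_t=\frac1n\sum_iE_{t,i}+E_t''$. Here $E_{t,i}$ is a linearization error of $c_i$, and the penalty contributes $E_t''\le2p\delta_t$.

Consider one window. The second derivative of $c_i$ is a measure $\mu_i$ of total mass at most $2G$. Let $I_{t,i}$ be the closed interval between the values of $a_i^\top x$ before and after step $t$. Its length is at most $M\delta_t$, and therefore $E_{t,i}\le M\delta_t\,\mu_i(I_{t,i})$.

Suppose that two steps $s,t$ of level $\theta$ have intersecting intervals. Then $|a_i^\top(y_s-y_t)|\le4M\theta$. So no point lies in more than $N(a_i,z^\theta)$ intervals of level $\theta$, and

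$$\sum_{t\text{ of level }\theta}E_{t,i}\le4GM\theta\,N(a_i,z^\theta).\tag{10}$$

Steps with $\delta_t\le\|\delta\|_\infty/K$ contribute at most $2GM\|\delta\|_\infty$ in total. The other steps occupy $\mathcal O(\log d)$ levels, all with $\|\delta\|_\infty/(2K)<\theta<\|\delta\|_\infty$. For these levels, the walk $y_t/\theta$ lies in $[-2K^2,2K^2]^d$. On the event of Lemma 4.2 we therefore have $z^\theta\in\mathcal Z$.

Let $m_\theta$ be the length of $z^\theta$. Over these levels, $\sum_\theta\theta\le2\|\delta\|_\infty$ and $\sum_\theta\theta\sqrt{m_\theta}\le C\sqrt{\log d}\,\|\delta\|_2$. Since $M\ge\sigma$, inequality (10) and Lemma 4.1 give

$$\frac1n\sum_i\sum_tE_{t,i}\le CG\frac{M^2}\sigma\log^2d\ \|\delta\|_2.$$

Off the event of Lemma 4.2, the left side is at most $2GM\sqrt K\|\delta\|_2$. By Cauchy–Schwarz, this case contributes at most $2GM\sqrt K\,d^{-1}(\mathbb E\|\delta\|_2^2)^{1/2}$ to the expectation. The expected loss error of the window is thus at most $CG\frac{M^2}\sigma\log^2d\,(\mathbb E\|\delta\|_2^2)^{1/2}$.

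Now split $[k,l)$ into at most $Cd/\min\{n,d\}$ windows. Apply Cauchy–Schwarz across the windows for the loss, and across the at most $d$ steps for the penalty. Since $\mathbb E\delta_t^2=\alpha_t^2\mathbb E\|r^t\|^2/d$, we obtain (6) with the constant (3). ∎

### 4.2 A Brownian embedding for Gaussian directions

We interpolate each step of Option II by a Brownian motion with a drift of bounded cost. The linearization error is then controlled by the integral of $\Delta g$ along the path.

**Lemma 4.3 (embedding of one step).** Let $e$ be a unit vector and $z\sim\mathcal N(0,I)$. There are a process $X_s=B_s+\int_0^sb_{s'}\,ds'$ with $\|b\|\le2$ and a stopping time $T$ with $\mathbb ET=1$ such that $X_T$ has the law of $-\langle e,z\rangle z$. Moreover, every smooth convex $\psi\ge0$ with bounded derivatives of positive order satisfies

$$\mathbb E\psi(X_T)\le C\psi(0)+C\,\mathbb E\int_0^T\Delta\psi(X_s)\,ds.\tag{11}$$

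*Proof.* Split $B$ into its component $B^e$ along $e$ and its orthogonal part $B^\perp$. Let $Y$ solve

$$dY=-\operatorname{sign}(Y)\,ds+dB^e,\qquad Y_0=0.$$

The drift is bounded and monotone, so there is a unique strong solution. Let $\ell_s=|Y_s|-\int_0^s\operatorname{sign}(Y)\,dY$ be its local time at zero. Let $T$ be the first time that $\ell$ reaches an independent $\mathrm{Exp}(1)$ variable, and set

$$X_s=(Y_s-s)e+B_s^\perp.$$

By Girsanov's theorem, the law of $Y$ on $[0,s]$ has density $\exp(\ell_s-|Y_s|-s/2)$ with respect to Wiener measure. Also $\mathbb P(T>s\mid Y)=e^{-\ell_s}$. Therefore

$$\mathbb P(T>s,\ Y_s\in dy)=\frac{1}{\sqrt{2\pi s}}\exp\Big(-\frac{(|y|+s)^2}{2s}\Big)dy.\tag{12}$$

Integrating in $y$ shows that $T$ has the law of $\langle e,z\rangle^2$. Since $Y_T=0$, we get $X_T=-Te+B_T^\perp$, which has the required law.

To prove (11), put

$$\Phi(s,t)=\mathbb E\psi(te+B_s^\perp),\qquad J(s,t)=\mathbb E\Delta\psi(te+B_s^\perp)=2\partial_s\Phi+\partial_{tt}\Phi.$$

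The functions $\Phi$, $\partial_s\Phi$ and $\partial_{tt}\Phi$ are nonnegative. Let $w(s)=\min\{\sqrt s,4\}$. We write $\operatorname{avg}$ for the average over $t=-s+w(s)y$ with $y$ uniform on $[-1,1]$. Define $\Psi(s)=\operatorname{avg}\Phi$ and $m(s)=\operatorname{avg}J$.

By convexity, $\Phi(s,-s)\le\Psi(s)$. On the averaging interval, the oscillation of $\partial_t\Phi$ is at most $2wm$. For almost every $s$,

$$\Psi'=\operatorname{avg}\partial_s\Phi+w'\operatorname{avg}(y\,\partial_t\Phi)+D,\qquad\text{where } D:=-\operatorname{avg}\partial_t\Phi.$$

The first term is at most $m/2$. The second is at most $2ww'm\le m$.

For the third term, note that $-\partial_t\Phi\ge D-2wm$ on the whole interval and that $\Phi\ge0$ at its right endpoint. Integrating from that endpoint and averaging gives $\Psi\ge(D-2wm)w$. Hence $D\le\Psi/w+8m$, and

$$\Psi'\le\Psi/w+10m.$$

We have $\int_{s'}^s1/w\le8+(s-s')/4$ and $\Psi(0)=\psi(0)$. Grönwall's inequality gives

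$$\Psi(s)\le Ce^{s/4}\psi(0)+C\int_0^se^{(s-s')/4}m(s')\,ds'.$$

Integrate this against the density $e^{-s/2}/\sqrt{2\pi s}$ of $T$, and use

$$\int_0^\infty e^{-h/4}(s'+h)^{-1/2}\,dh\le\frac{4w(s')}{\sqrt{s'}}.$$

The result is

$$\mathbb E\psi(X_T)=\mathbb E\Phi(T,-T)\le C\psi(0)+C\int_0^\infty\frac{e^{-s/2}}{\sqrt s}\,w(s)m(s)\,ds.$$

For $|y|\le w(s)$, the density in (12) is at least $e^{-9/2}e^{-s/2}/\sqrt{2\pi s}$. So the last integral is at most $C\,\mathbb E\int_0^TJ(s,Y_s-s)\,ds$, which equals $C\,\mathbb E\int_0^T\Delta\psi(X_s)\,ds$. ∎

**Lemma 4.4 (occupation bound).** Let $V$ be as in Fact 2.3 with $\|V\|\le\Lambda$, and let $h$ be continuous with $0\le h\le\operatorname{div}V$. Let $X$ be as in Fact 2.2 with $\mathbb E\int_0^\infty\|b_s\|^2ds\le4d$. Then every random time $\tau$ satisfies

$$\mathbb E\int_0^\tau h(X_s)\,ds\le35\Lambda\sqrt{d\,\mathbb E\tau}.$$

*Proof.* We may assume that $\Lambda>0$. Write $Q_t$ for the integral of $h$ along a path up to time $t$, and fix $\gamma>0$. We first bound $\mathbb Ee^{\gamma Q_t(B)}$ using Fact 2.3.

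Each of the two stochastic integrals $\mathcal M$ there has quadratic variation at most $\Lambda^2t$. Hence $\mathbb Ee^{-3\gamma\mathcal M}\le e^{9\gamma^2\Lambda^2t/2}$.

The remaining term is at most

$$2\Lambda\sqrt t\int_0^t\frac{\|B_s\|}{\sqrt s}\,\frac{ds}{2\sqrt{st}},$$

and $ds/(2\sqrt{st})$ is a probability measure on $[0,t]$. By Jensen's inequality, the exponential moment of this term at $3\gamma$ is at most

$$\mathbb Ee^{6\gamma\Lambda\sqrt t\|z\|}\le e^{36\gamma^2\Lambda^2t}\,\mathbb Ee^{\|z\|^2/4}=2^{d/2}e^{36\gamma^2\Lambda^2t},\qquad z\sim\mathcal N(0,I).$$

Hölder's inequality now gives $\mathbb Ee^{\gamma Q_t(B)}\le2^{d/6}e^{15\gamma^2\Lambda^2t}$.

Let $Z=\sup_{t\ge0}(\gamma Q_t-16\gamma^2\Lambda^2t)$. Since $Q$ is nondecreasing, comparison with the grid $t_j=j/(\gamma\Lambda)^2$ gives

$$\mathbb Ee^{Z(B)}\le\sum_{j\ge1}2^{d/6}e^{15j-16(j-1)}\le2^{d/6}e^{16}.$$

By Fact 2.2, $\mathbb EZ(X)\le19d$. Thus $\mathbb EQ_\tau(X)\le19d/\gamma+16\gamma\Lambda^2\mathbb E\tau$, and it remains to optimize $\gamma$. ∎

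*Proof of Theorem 3.1(b).* Let $V$ be admissible in Definition 2.1, with $\|V\|\le\Lambda$. Convolve $g$ and $V$ with the same smooth symmetric probability density supported in the ball of radius $\eta$. The resulting functions satisfy

$$g\le g_\eta\le g+\eta\,\mathrm{Lip}(g),\qquad0\le\Delta g_\eta\le\operatorname{div}V_\eta,\qquad\|V_\eta\|\le\Lambda.$$

They are used only in the analysis; the iterates are unchanged.

Condition on the history up to $x^k$. Given the past, step $t$ has the law of $-\omega_t\langle e,z\rangle z$, where $e=r^t/\|r^t\|$ and $\omega_t=\alpha_t\|r^t\|/d$. Realize it by the process of Lemma 4.3, with space scaled by $\omega_t$ and time by $\omega_t^2$. A step with $r^t=0$ takes no time.

The conditional expected duration of this piece is $\omega_t^2$. The conditional expectation of $\int\|b\|^2$ over it is at most $4$.

Concatenate the pieces for $k\le t<l$, and continue without drift afterwards. This produces a process $x^k+X$, with $X$ as in Lemma 4.4, and a total duration $\tau$ with $\mathbb E\tau=\sum_t\mathbb E\omega_t^2$.

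Inequality (11) is invariant under this scaling. Apply it at step $t$ to

$$\psi(y)=g_\eta(x^t+y)-g(x^t)-\langle v^t,y\rangle.$$

This function is convex and nonnegative. It satisfies $\psi(0)\le\eta\,\mathrm{Lip}(g)$ and $E_t\le\psi(x^{t+1}-x^t)$. Summing over $t$ and using Lemma 4.4,

$$\sum_{t=k}^{l-1}\mathbb E\,E_t\le Cd\eta\,\mathrm{Lip}(g)+C\,\mathbb E\int_0^\tau\Delta g_\eta(x^k+X_s)\,ds\le Cd\eta\,\mathrm{Lip}(g)+C\Lambda\sqrt{d\,\mathbb E\tau}.$$

Here $d\,\mathbb E\tau=\frac1d\sum_t\alpha_t^2\mathbb E\|r^t\|^2$. Let $\eta\downarrow0$, remove the conditioning by Jensen's inequality, and take the infimum over $V$. ∎

## 5 Convergence Analysis for the Convex Case

In this section and the next, we work in either setting of Theorem 3.1 and $\Gamma$ is the corresponding constant. The step size equals $\beta_s$ throughout epoch $s$.

**Theorem 5.1 (convergence rate in expectation).** Let $f$ be convex with a minimizer $x^*$. Suppose that $\|x^0-x^*\|\le R$ and $f(x^0)-f^*\le F$, and that the step sizes satisfy $\beta_s\le1/(6L)$ and $\beta_{s+1}\le\frac76\beta_s$. Let $\tilde x$ be the average of $x^0,\dots,x^{Sd-1}$ weighted by the step sizes. Then

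$$\mathbb Ef(\tilde x)-f^*\le\frac{R^2+6\beta_0F+7\Gamma^2\sum_{s<S}\beta_s^2}{\sum_{s<S}\beta_s}.\tag{13}$$

In particular, the choice $\beta_s=\min\{(7/6)^sR^2/F,\ \varepsilon/(14\Gamma^2),\ 1/(6L)\}$ gives $\mathbb Ef(\tilde x)-f^*\le\varepsilon$ after

$$S=\mathcal O\Big(\frac{\Gamma^2R^2}{\varepsilon^2}+\frac{LR^2}\varepsilon+\log\Big(2+\frac F\varepsilon\Big)\Big)\ \text{ epochs.}$$

For example, take an unpenalized $1$-Lipschitz loss and a random $0/1$ matrix with $n\ge d$. The bound in [1] is $\widetilde{\mathcal O}(dR^2/\varepsilon^2)$ epochs, and Theorem 5.1 gives $\widetilde{\mathcal O}(1+R^2/\varepsilon^2)$. The initial growth of the step size serves only to make the dependence on $F$ logarithmic.

*Proof.* Let $D_s=\mathbb E\|x^{sd}-x^*\|^2$ and $F_s=\mathbb Ef(x^{sd})-f^*$. Let $\bar F_s$ and $P_s$ be the averages over epoch $s$ of $\mathbb Ef(x^t)-f^*$ and $\mathbb E\|r^t\|^2$. Convexity and (7) give

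$$D_{s+1}\le D_s-2\beta_s\bar F_s+3\beta_s^2P_s.$$

We apply Lemma 3.1 twice. On the whole epoch it gives

$$\beta_sP_s\le2(F_s-F_{s+1})+2\beta_s\Gamma^2.$$

Applying it from each time in the epoch to the end of the epoch, and averaging, gives

$$F_{s+1}\le\bar F_s+\beta_s\Gamma^2.$$

Put $W_s=D_s+6\beta_sF_s$. Since $6(\beta_{s+1}-\beta_s)\le\beta_s$, we obtain

$$W_{s+1}\le W_s-2\beta_s\bar F_s+6\beta_s^2\Gamma^2+\beta_sF_{s+1}\le W_s-\beta_s\bar F_s+7\beta_s^2\Gamma^2.$$

Summation and Jensen's inequality prove (13).

For the stated step sizes, the right side of (13) is at most $7R^2/\sum_s\beta_s+\varepsilon/2$. After $\mathcal O(\log(2+F/\varepsilon))$ epochs we have $(7/6)^sR^2/F\ge14R^2/\varepsilon$. A further $\mathcal O(1+\Gamma^2R^2/\varepsilon^2+LR^2/\varepsilon)$ epochs then ensure that $\sum_s\beta_s\ge14R^2/\varepsilon$. ∎

The next result covers the SVM problem.

**Corollary 5.1 (quadratic growth).** Suppose also that $\operatorname{dist}^2(x,\arg\min f)\le\kappa(f(x)-f^*)$ for all $x$. With restarts from the averaged iterate, an expected gap $\varepsilon\le F/2$ is reached in

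$$\mathcal O\big(\kappa\Gamma^2/\varepsilon+(1+\kappa L)\log(F/\varepsilon)\big)\ \text{ epochs.}$$

*Proof.* The bound (13) is affine in $R^2$ and $F$, so it remains valid when these quantities bound expectations at a random initial point. If the expected gap is at most $F'$, we may take $R^2=\kappa F'$. The expected gap is then at most $F'/2$ after $\mathcal O(1+\kappa L+\kappa\Gamma^2/F')$ epochs. Sum over $F'=F,F/2,\dots$. ∎

## 6 Convergence Analysis for the Weakly Convex Case

**Theorem 6.1 (iteration complexity in expectation).** Let $f$ be $\rho$-weakly convex with $f(x^0)-f^*\le F$, and let $\lambda=1/(2\rho)$. With a constant step size $\alpha\le1/(6L)$,

$$\frac1{Sd}\sum_{t<Sd}\mathbb E\|\nabla f_\lambda(x^t)\|^2\le\frac{2F}{\alpha S}+\frac{12\rho F}S+12\rho\alpha\Gamma^2.$$

For $\alpha=\min\{\varepsilon^2/(24\rho\Gamma^2),\,1/(6L)\}$, the left side is at most $\varepsilon^2$ after

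$$S=\mathcal O\Big(1+\frac{\rho F\Gamma^2}{\varepsilon^4}+\frac{(\rho+L)F}{\varepsilon^2}\Big)\ \text{ epochs.}$$

The exponent $4$ is optimal for deterministic first-order methods on general weakly convex functions [23]. Our improvement is in the coefficient, where $\Gamma^2$ replaces the squared bound on the subgradients.

For objectives that are not Lipschitz, [1] assumes global metric subregularity and a bounded critical set, and restricts the step size by the subregularity modulus. On the class (1), which contains robust phase retrieval, these requirements are unnecessary because (8) controls the subgradients directly.

*Proof.* Use $\hat x^t$ as a trial point in the definition of $f_\lambda(x^{t+1})$. By (7) and (4),

$$\mathbb Ef_\lambda(x^{t+1})\le\mathbb Ef_\lambda(x^t)-\frac\alpha{2d}\mathbb E\|\nabla f_\lambda(x^t)\|^2+\frac{3\rho\alpha^2}d\mathbb E\|r^t\|^2.$$

Sum over $t<Sd$, and use $f^*\le f_\lambda\le f$ together with (8). This gives

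$$\frac\alpha{2d}\sum_{t<Sd}\mathbb E\|\nabla f_\lambda(x^t)\|^2\le F+6\rho\alpha F+6\rho\alpha^2S\Gamma^2.$$

Divide by $\alpha S/2$. ∎

## 7 Comparison with Full Subgradient Methods

In this section RCS means Option I, started at the origin. We say that an event holds *with high probability* if its probability tends to one as $d\to\infty$.

### 7.1 Robust regression

One full subgradient suffices to simulate one step of RCS. A factor of $d$ is therefore the most that a coordinate method can gain over the best first-order method. Against constant-step SubGrad, RCS gains nearly this factor.

**Theorem 7.1 (separation from SubGrad).** Let $A$ have $n=2d^2$ rows and independent uniform $0/1$ entries. There is a vector $x^*$ with $\|x^*\|\le2$ such that, with high probability, the following statements hold for $f(x)=\frac1n\|A(x-x^*)\|_1$.

**(a)** RCS reaches an expected gap of $1/100$ in $\mathcal O(\log^4d)$ epochs.

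**(b)** For every constant step size, SubGrad started at the origin satisfies $f\ge1/12$ on the convex hull of its first $d/(100\log d)$ iterates.

*Proof.* Put $\tau=\sqrt{2\log d}$. Fix a unit vector $w\perp\mathbf 1$, and set $x^*=w+\frac{4\tau}d\mathbf 1$. By Hoeffding's inequality, with high probability all rows satisfy

$$|a_i^\top w|\le\tau,\qquad a_i^\top\mathbf 1\ge d/3,\qquad a_i^\top a_{i'}\ge d/5.$$

In particular, $0<a_i^\top x^*\le5\tau$. Part (a) now follows from Theorem 5.1 with $\Gamma=C\log^2d$.

Next we claim that, with high probability, $f(x)\ge\|x-x^*\|/6$ for all $x$. Let $z_i=a_{2i}-a_{2i-1}$. For a unit vector $h$, the variable $z_i^\top h$ has second moment $\frac12$ and fourth moment at most $\frac34$. By Hölder's inequality, $\mathbb E|z_i^\top h|\ge1/\sqrt6$.

Symmetrization and the contraction inequality bound the expected uniform deviation of $\frac2n\sum_i|z_i^\top h|$ from its mean by $C\sqrt{d/n}\to0$. So with high probability this average is at least $\frac13$ for all unit $h$. The claim follows from $|z_i^\top h|\le|a_{2i}^\top h|+|a_{2i-1}^\top h|$.

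It remains to show that the convex hull in (b) stays at distance at least $\frac12$ from $x^*$.

*Case $\alpha\le25\tau/d$.* Each iteration changes $w^\top x$ by at most $\alpha\tau$. So $w^\top x\le\frac12$ during the first $d/(50\tau^2)$ iterations, while $w^\top x^*=1$.

*Case $\alpha>25\tau/d$.* Let $\bar a$ be the mean row. All residuals are negative at $0$ and positive at $\alpha\bar a$, so SubGrad alternates between these two points. We have $|\bar a^\top w|\le\tau$ and $\|\bar a\|\ge\sqrt d/3$. The distance from $x^*$ to $\operatorname{span}(\bar a)$ is therefore at least $1-7\tau/\sqrt d\ge\frac12$. ∎

### 7.2 Hinge loss

The previous example has only one strong direction, which a more elaborate full-gradient method could learn. A chain of strong directions defeats every such method whose queries stay bounded. We use the standard device of hiding the chain in random directions; see, for example, [24].

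**Theorem 7.2 (separation from all first-order methods).** Fix a radius $\omega\ge1$, and put

$$\tau=\omega\sqrt{8\log d},\qquad k=\big\lfloor(d/(225\tau^2))^{1/3}\big\rfloor.$$

There is a random average $f$ of hinge losses with the following properties.

**(a)** With high probability, $f^*=0$ is attained in the unit ball, and RCS reaches an expected gap of $\tau/100$ in $\mathcal O(\log^3d)$ epochs.

**(b)** Let a randomized algorithm query $f$ and $\partial f$ at fewer than $k$ points and then output a point, all of norm at most $\omega$. With high probability, $f\ge\tau$ at its output.

*Proof.* Let $n=kd$. Take independent uniform sign vectors $v_1,\dots,v_k,\xi_1,\dots,\xi_n\in\{\pm1\}^d$, and put $v_0=0$. Divide the rows into $k$ groups of size $d$. For a row $i$ in group $j$, set

$$a_i=v_{j-1}-v_j+\xi_i,\qquad b_i=\begin{cases}6k\tau,&j=1,\\-4\tau,&j\ge2.\end{cases}$$

Let $f(x)=\frac1n\sum_i\max\{0,a_i^\top x+b_i\}$. We repeatedly use Hoeffding's inequality in the following form. If a uniform sign vector $\xi$ is independent of $x$ and $\|x\|\le\omega$, then $|\xi^\top x|>\tau$ has probability at most $2d^{-4}$.

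*Part (a).* Put $x^*=\frac1{2\sqrt{kd}}\sum_jv_j$. With high probability,

$$\Big|v_j^\top x^*-\tfrac12\sqrt{d/k}\Big|\le\tau/2\qquad\text{for all }j\ge1.$$

This implies $\|x^*\|\le1$. Hence, with high probability, $|\xi_i^\top x^*|\le\tau$ for all $i$.

The losses in groups $j\ge2$ then vanish at $x^*$. So do those in group $1$, because $\sqrt{d/k}\ge15k\tau$.

Conditionally on the $v_j$, Assumption 2.1 holds with $M=3$ and $\sigma=G=1$. Also $f(0)=6\tau$. Theorem 5.1 gives $\mathcal O(1+\log^4d/\tau^2)$ epochs.

*Part (b).* Consider a modified run in which the $t$-th query is answered using only the terms of $f$ from groups $1,\dots,t$. In that run, the $t$-th query $x_t$ is independent of $v_t,\dots,v_k$ and of the $\xi_i$ in groups $t,\dots,k$.

By a union bound, with high probability $|a_i^\top x_t|\le3\tau$ for every $t$ and every row $i$ in a group $j>t$. The omitted terms then vanish near $x_t$. So the modified run coincides with the true run.

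The output $x$ of the modified run is independent of $v_k$, so $v_k^\top x\le\tau$ with high probability. The mean $\bar\xi$ of the $\xi_i$ satisfies $\mathbb E\|\bar\xi\|^2=1/k$, so $\|\bar\xi\|\le1$ with high probability. Telescoping over the groups gives

$$f(x)\ge\frac1n\sum_i(a_i^\top x+b_i)=\frac{2k\tau+4\tau-v_k^\top x}k+\bar\xi^\top x\ge2\tau-\omega\ge\tau.\qquad∎$$

## 8 Conclusion

The advantage of coordinate descent over gradient descent survives the loss of smoothness. For separable losses with noisy data, RCS descends over each epoch at a rate set by the typical singular value. With Gaussian directions, the same holds for every Lipschitz convex function, at a rate set by the flux constant. This yields polynomial separations from SubGrad and from all first-order methods with bounded queries.

Two questions remain open. One is to find a checkable deterministic condition on $A$ that gives the gain of Theorem 3.1(a) for coordinate directions. The other is to extend the crossing inequality to the general nonlinear inner maps of [1].
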